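# An Exact Criterion for Global Multi-Agent Coordination without Mode Switching under Local Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verginis and Dimarogonas showed that uncertain second-order spherical agents can fulfil local temporal logic tasks, without collisions or loss of initial links, by taking turns as leader. We determine when such switching can be removed in the same obstacle-free model. We ask for a locally Lipschitz, time-invariant motion controller with a Euclidean internal state. It must work from every safe initial state, internal state included, and all its solutions must meet one compact set of safe states. If the dimension is odd and the team can safely line up, no such controller, even a centralized one, guarantees that an agent visits two separated points. In every other case, a decentralized, communication-free controller with suitably tuned gains makes each agent visit each point of interest infinitely often, so that any service plan can be executed. In the obstructed case, two modes in a single agent suffice.

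## I. INTRODUCTION

Controllers for temporal logic tasks are usually hybrid: a discrete layer selects the next goal, and a continuous law drives the system there. In a team that must stay connected, the discrete layer also decides whose goal is pursued, so the agents must coordinate their changes of mode.

Guo, Tumova and Dimarogonas [2] achieve this without communication, but for first-order point agents, without collision avoidance, and from almost all initial conditions. Verginis and Dimarogonas [1] treat spherical agents with uncertain second-order dynamics and succeed from all safe initial configurations. Their agents lead in turn and announce each arrival to the team, with estimators suggested as a possible substitute for these messages. Their single-leader controller is extended to Lagrangian agents in [3].

Topology suggests that global guarantees require some switching. Navigation functions have unavoidable saddles [4], and a nonzero Euler characteristic forces a safe continuous feedback to have an equilibrium [5]. Conventional guiding vector fields cannot follow a closed route globally, and the remedy in [6] adds an unbounded coordinate.

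In this paper, we show that the two constraints of [1], collision avoidance and preservation of the initial links, can remove this obstruction. For controllers that work from all safe initial states and whose solutions all meet a common compact set, we prove:

> *Mode switching is necessary if and only if the dimension is odd and the agents can be placed safely on one straight line.*

In this sense switching is never needed in the plane, nor for the three-dimensional team simulated in [1]. Our controller spins the team and uses its links as the hands of a clock. It needs no messages and no measurements beyond those of [1]. Unlike the controller of [1], it requires gains tuned to the geometry, and we make no claim that its motion is efficient.

The necessity proof combines the classical index argument, as used in [5], with the classical reduction of an Euler characteristic to the fixed set of a rotation [7]. The main contribution is the converse. Hopf's theorem (see [5, Lemma 1]) supplies only a centralized vector field without zeros, and says nothing about which points are visited. Our design borrows averaging by strong coupling [8], Hessian damping [9], and leakage in the adaptation law [10].

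Section II collects the background and Section III poses the problem. Section IV proves the results, Section V applies them to identical agents, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

### A. Notation

For a stacked vector $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$, write $\bar x=\frac1N\sum_i x_i$. The matrix $J\in\mathbb R^{n\times n}$ is block diagonal, with $\lfloor n/2\rfloor$ blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, followed by a zero if $n$ is odd. It acts on stacked vectors agent by agent. The imaginary unit is $\mathrm i$, and $\chi$ is the Euler characteristic.

### B. Topological Tools

We use three standard facts.

**(F1)** [11], [12]. A semialgebraic set has finite-dimensional homology and finitely many components, each semialgebraic. Its combinatorial Euler characteristic $\chi_c$ is additive over finite semialgebraic partitions, multiplicative, and invariant under semialgebraic homeomorphisms. It equals $0$ for a circle and $(-1)^j$ for a nonempty open convex polyhedron of dimension $j$. For open semialgebraic $Z\subset\mathbb R^j$, Poincaré duality gives $\chi(Z)=(-1)^j\chi_c(Z)$.

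**(F2)** Curve selection [11]. Each point in the closure of a semialgebraic set is the endpoint of an analytic arc of finite length that otherwise lies in the set.

**(F3)** Lefschetz–Hopf theorem [13, Ch. VII]. Let $X$ be an open semialgebraic set. Let $\Psi:X\to X$ be continuous and homotopic to the identity, with image in a compact subset of $X$. Then its fixed point index is $\chi(X)$. So $\Psi$ has a fixed point if $\chi(X)\ne0$, and at least $|\chi(X)|$ of them if all are nondegenerate.

## III. PROBLEM FORMULATION

We adopt the model of [1]. There are $N\ge2$ agents in $\mathbb R^n$, $n\ge2$. Agent $i$ is an open ball with center $x_i$ and radius $r_i>0$, and obeys

$$\dot x_i=v_i,\qquad B_i\dot v_i+f_i(x_i,v_i)+g_i=u_i. \tag{1}$$

**Assumption 1.** The inertia $B_i$ is constant, symmetric and positive definite, and $g_i$ is constant. The function $f_i$ is locally Lipschitz and satisfies $\|f_i\|\le a_i\bar f_i(x_i)\|v_i\|$, with $a_i$ an unknown constant and $\bar f_i$ a known continuous function.

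After enlarging $\bar f_i$, we may take it to be smooth. Agent $i$ has sensing radius $d_i>\max_j(r_i+r_j)$. Put $r_{ij}=r_i+r_j$ and $d_{ij}=\min\{d_i,d_j\}$. The initial sensing graph $\mathcal G_0$ is connected, with edge set $\mathcal E_0$ and Laplacian $(Lx)_i=\sum_{\{i,j\}\in\mathcal E_0}(x_i-x_j)$. The safe set, on which the barrier terms of [1] are finite, is

$$\mathcal S=\{x:\ \|x_i-x_j\|>r_{ij}\ \ \forall i\ne j,\quad \|x_i-x_j\|<d_{ij}\ \ \forall\{i,j\}\in\mathcal E_0\}.$$

Fix a nonempty union $\Omega$ of components of $\mathcal S$, such as $\mathcal S$ itself or the component containing the initial configuration. It is invariant under translations and rotations. On $\Omega$, the vectors $y_i:=x_i-\bar x$ satisfy $\|y_i\|\le D:=(N-1)\max_i d_i$.

Let $\Pi$ be the finite set of points of interest. Agent $i$ *visits* $c\in\Pi$ when $\|x_i-c\|<r_i$.

**Assumption 2.** The set $\Pi$ has at least two points, and any two are more than $2\max_i r_i$ apart.

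**Definition 1.** A *line-up* is an ordering of the agents realized along the last coordinate axis by some $x\in\Omega$ with all centers on that axis. The number of line-ups is $\ell(\Omega)$.

Thus $\ell(\Omega)=0$ exactly when $\Omega$ contains no collinear configuration.

**Definition 2.** A *switching-free law* is a pair of locally Lipschitz maps

$$u=\mathsf u(x,v,w),\qquad \dot w=\mathsf h(x,v,w)$$

on $X=\Omega\times\mathbb R^{nN}\times\mathbb R^\nu$, for some $\nu\ge0$. A *two-mode law* consists of two such pairs and a state-triggered rule for changing between them, without resetting $w$.

**Definition 3.** A law is

- *admissible* if, from every initial state and mode, the solution exists in $X$ for all $t\ge0$, and some compact subset of $X$ is met by every solution;
- *local* if $w=(w_1,\dots,w_N)$, and $u_i,\dot w_i$ depend only on $x_i,v_i,w_i$, the agent's own mode, and the identities and relative positions of agents within distance $d_i$;
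- *patrolling* if, along every solution, every agent visits every point of $\Pi$ at arbitrarily large times.

Admissible laws avoid collisions and preserve $\mathcal E_0$. Local laws use no communication.

**Problem 1.** Determine when an admissible switching-free law can execute the agents' tasks, and whether it can be local.

## IV. MAIN RESULTS

The answer is governed by the condition

$$n\text{ is even}\qquad\text{or}\qquad \ell(\Omega)=0. \tag{2}$$

We first reduce task execution to patrolling. We then prove that (2) is necessary, construct a local law under (2), and treat the remaining case with two modes.

### A. Discrete Plan Execution

In [1], each agent's linear temporal logic formula is converted off-line into a plan, that is, a sequence of points and of services to be provided there. The formula is satisfied if the plan occurs as a subsequence of the agent's behavior, so unplanned visits are harmless.

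Under a patrolling law, an agent simply provides its next service at its next visit to the scheduled point. Every plan is then executed. The agent keeps track of its place in the plan, but this record never affects the motion.

### B. Necessity of Switching

For each edge $\{i,j\}\in\mathcal E_0$ with $i<j$, and each $1\le l\le\lfloor n/2\rfloor$, form the complex number

$$(x_i-x_j)_{2l-1}+\mathrm i\,(x_i-x_j)_{2l}.$$

We call it a *hand*, owned by agent $i$. Enumerate the hands as $\zeta_1,\dots,\zeta_M$. They are invariant under translations, and the rotation $x\mapsto\exp(\tau J)x$ multiplies each by $\exp(\mathrm i\tau)$.

For even $n$, all hands vanish only if all centers coincide. For odd $n$, they all vanish exactly when the centers lie on a line parallel to the last axis. Hence **(2) holds if and only if the hands have no common zero in $\Omega$.**

**Lemma 1.** *If $n$ is even, then $\chi(\Omega)=0$. If $n$ is odd, then $\chi(\Omega)=\ell(\Omega)$.*

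*Proof.* Let $\Omega_s$ be the part of $\Omega$ where $\zeta_s$ is the first nonzero hand. The rotations identify $\Omega_s$ semialgebraically with the product of a circle and $\{x\in\Omega_s:\zeta_s\in\mathbb R_{>0}\}$. So $\chi_c(\Omega_s)=0$, and only the common zero set contributes to $\chi_c(\Omega)$.

For even $n$ this set is empty. For odd $n$, fix an order of the agents along the line. The safety constraints are then strict linear inequalities in their $N$ last coordinates. The corresponding configurations form an open convex polyhedron of dimension $n-1+N$, which lies in $\Omega$ or is disjoint from it. Thus $\chi_c(\Omega)=(-1)^N\ell(\Omega)=(-1)^{nN}\ell(\Omega)$, and (F1) gives the claim. ∎

**Theorem 1.** *Let Assumptions 1–2 hold and let (2) fail. Then every admissible switching-free law has a closed-loop equilibrium. Consequently, no such law makes an agent visit two distinct points of $\Pi$ along every solution. If the closed loop is $C^1$ with nonsingular Jacobian at each equilibrium, there are at least $\ell(\Omega)$ equilibria.*

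*Proof.* Let $F$ be the closed-loop vector field and $\Phi_t$ its semiflow. Choose an open set $O$, with compact closure in $X$, that every solution meets. Each $\rho\in X$ is carried into $O$ at some time $t\ge1$, and the same time works in a neighborhood of $\rho$. By compactness, every point of $\overline O$ returns to $O$ at a time in some fixed interval $[1,T_0]$. Therefore $Q=\Phi_{[0,T_0]}(\overline O)$ is compact and forward invariant.

The times at which a solution lies in $Q$ form a half-line. A partition of unity therefore combines the local times above into a continuous $\tau:X\to[0,\infty)$ with $\Phi_{\tau(\rho)}(\rho)\in Q$. Let $\psi:X\to[0,1]$ be continuous, zero on $Q$, and one outside a compact set $Q'$. For $\alpha>0$, define

$$\Psi_\alpha(\rho)=\Phi_{\alpha+\psi(\rho)\tau(\rho)}(\rho).$$

Its image lies in the compact set $Q\cup\Psi_\alpha(Q')$, and scaling the time gives a homotopy to the identity. By Lemma 1, $\chi(X)=\ell(\Omega)>0$. So (F3) gives a fixed point $\rho_\alpha$.

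The orbit of $\rho_\alpha$ is periodic or constant and meets $Q$, so it lies in $Q$. Hence $\Phi_\alpha(\rho_\alpha)=\rho_\alpha$. As $\alpha\to0$, the maps $(\Phi_\alpha-\mathrm{id})/\alpha$ converge to $F$ uniformly on $Q$. Any limit point of $\rho_\alpha$ is therefore an equilibrium. Along that constant solution, each agent visits at most one point of $\Pi$.

Under the last hypothesis, the equilibria are finitely many and lie in $O$, and the convergence is in $C^1$. For small $\alpha$, they are then exactly the fixed points of $\Psi_\alpha$, and all are nondegenerate. The count follows from (F3). ∎

### C. Continuous Control Design

Assume (2). We construct a barrier, then a rigid reference motion that visits all points, and finally a local law that approximates this motion. Let

$$U(x)=\sum_{\{i,j\}\in\mathcal E_0}\frac1{d_{ij}^2-\|x_i-x_j\|^2}+\sum_{i<j}\frac{\max\{0,\,d_{ij}^2-\|x_i-x_j\|^2\}^4}{\|x_i-x_j\|^2-r_{ij}^2},\qquad q=\nabla U.$$

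On $\Omega$, the function $U$ is nonnegative, $C^3$, semialgebraic and invariant under rigid motions. It tends to infinity at the boundary. Agent $i$ can compute $q_i$ and $\partial q_i/\partial x$ from the relative positions it senses.

**Lemma 2.** *For every $R$, the set $\{x\in\Omega:\|\bar x\|\le R,\ \|q(x)\|\le R\}$ is compact.*

*Proof.* The set is bounded, semialgebraic and closed in $\Omega$. If it accumulated at a boundary point of $\Omega$, (F2) would give an arc of finite length in the set tending to that point. The gradient bound would keep $U$ bounded along the arc, a contradiction. ∎

By (2), Lemma 2 and translation invariance, there is $\delta>0$ such that

$$x\in\Omega,\ \|q(x)\|\le1\quad\Longrightarrow\quad\max_s|\zeta_s(x)|\ge\delta. \tag{3}$$

Which hand is long depends on the configuration, and the hands have arbitrary phases. We therefore let every hand drive the team, each at its own frequency.

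Put $\varepsilon=\frac15\min_i r_i$. Choose a smooth $2\pi$-periodic curve $\gamma:\mathbb R\to\mathbb R^n$ with $\gamma(0)=0$ that passes within $\varepsilon$ of every point at distance at most $D$ from $\Pi$. Let $\Gamma=\max\|\gamma'\|$. Choose an integer $m\ge2$, and then $\omega>0$, such that

$$\frac{2\pi(M\Gamma+D)}{m-1}\le\varepsilon,\qquad \omega\,\Gamma\sum_{s=1}^M m^s\le\varepsilon. \tag{4}$$

Let $\kappa:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and one on $[\delta,\infty)$. Define

$$b_i(x)=N\sum_{s\text{ owned by }i}\kappa(|\zeta_s|)\,\gamma(m^s\arg\zeta_s),\qquad V_i(x)=\omega Jy_i+\bar b(x)-\bar x. \tag{5}$$

Each $b_i$ is smooth, bounded and computable by agent $i$. The field $V$ is used only in the analysis. It has a global Lipschitz constant $\Lambda$.

**Lemma 3.** *For every $R$ there is $T>0$ with the following property. Let $\dot x=V(x)$, with $x(0)\in\Omega$, $\|q(x(0))\|\le1$ and $\|\bar x(0)\|\le R$. Then for each $i$ and each $c\in\Pi$, some $t\in[0,T]$ satisfies $\|x_i(t)-c\|\le4\varepsilon$.*

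*Proof.* We have $y(t)=\exp(\omega tJ)y(0)$ and $\dot{\bar x}=\bar b-\bar x$. Every hand keeps its modulus and turns at rate $\omega$, so $\|\dot{\bar b}\|\le\varepsilon$ by (4). Hence

$$\|\bar x-\bar b\|\le(R+\sup\|\bar b\|)\exp(-t)+\varepsilon\le2\varepsilon$$

for all $t\ge t_1$. Choose $t_1$ to be a multiple of $2\pi/\omega$ that depends only on $R$, so that $y(t_1)=y(0)$.

By (3), some hand $\zeta_{s^*}$ has modulus at least $\delta$. Choose an angle $\psi_{s^*}$ with $\|\gamma(\psi_{s^*})+y_i(0)-c\|\le\varepsilon$, and put $\psi_s=0$ for $s\neq s^*$. For $s=1,\dots,M$ in turn, choose $\tau_s\in[0,2\pi m^{-s})$ such that

$$m^s\big(\arg\zeta_s(x(0))+\tau_1+\dots+\tau_s\big)\equiv\psi_s\pmod{2\pi},$$

with the convention $\arg0=0$. Let $\tau=\sum_s\tau_s$. Both $\tau$ and each $m^s\sum_{s'>s}\tau_{s'}$ are at most $2\pi/(m-1)$.

At time $t_1+\tau/\omega$, the vector $\bar b$ is therefore within $2\pi M\Gamma/(m-1)$ of $\gamma(\psi_{s^*})$. Here we use $\gamma(0)=0$, which makes the weights of the other hands irrelevant. Also, $y_i$ is within $2\pi D/(m-1)$ of $y_i(0)$. By (4), $\|\bar b+y_i-c\|\le2\varepsilon$. Since $x_i=\bar x+y_i$, the claim holds with $T=t_1+2\pi/\omega$. ∎

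We now define the control law. Agent $i$ has internal variables $z_i\in\mathbb R^n$ and $\theta_i\in\mathbb R$. For a common gain $k\ge1$, it computes

$$\begin{aligned}
p_i&=z_i-k^2(Lx)_i,\qquad \eta_i=v_i-p_i+q_i/k,\\
h_i&=-k(p_i+x_i-b_i)-k^2\big(q_i-\omega J(Lx)_i\big),\\
\beta_i&=1+\bar f_i(x_i)^2+\|h_i\|^2+\|\partial q_i/\partial x\|_F^2,
\end{aligned}$$

where $\|\cdot\|_F$ is the Frobenius norm, and applies

$$u_i=-\theta_i\beta_i\eta_i,\qquad \dot z_i=h_i,\qquad \dot\theta_i=\beta_i\|\eta_i\|^2-k^{-4}\tanh\theta_i. \tag{6}$$

This law is $C^1$, local and switching-free. It does not use $B_i$, $g_i$ or $a_i$.

**Theorem 2.** *Let Assumption 1 and condition (2) hold. There is $k_0$, independent of $B_i,f_i,g_i$ and of the initial state, such that (6) is admissible and patrolling for every $k\ge k_0$. Moreover, all solutions eventually remain in one compact subset of $X$, and from then on the gaps between an agent's visits to each point are uniformly bounded.*

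*Proof.* Constants $C,C_1,C_2$ are independent of $k$ and of $B_i,f_i,g_i$, and $C$ may change from line to line. Constants $A,A_1,A_2,A_3$ may depend on all of these. None depends on the initial state.

*Step 1: a dissipation inequality.* By (6),

$$\dot p=-k(p+x-b)-k^2\big(q+L(v-\omega Jx)\big). \tag{7}$$

Set

$$\sigma=p-V,\qquad e=v-V=\sigma+\eta-q/k,\qquad \xi=V+x-b.$$

Since $\xi_i=(I+\omega J)y_i+\bar b-b_i$, the vector $\xi$ is bounded on $\Omega$ and $\bar\xi=0$. Since $V$ is an infinitesimal rigid motion, $q^\top V=0$, so $\dot U=q^\top e$. Also $LV=\omega LJx$. Thus (7) becomes

$$\dot\sigma=-k\sigma-k\xi-k^2(q+Le)-\dot V.$$

Consider $W=\frac12\|\sigma\|^2+k^2U+\frac12\|\bar x\|^2$. Then $\dot W=-k\|\sigma\|^2+I_1+I_2$, where

$$I_1=-\sigma^\top(k\xi+k^2q+k^2Le)+k^2q^\top e,\qquad I_2=-\sigma^\top\dot V+\bar x^\top(\bar b-\bar x+\bar e).$$

Put $P=k(e^\top Le)^{1/2}$. Substituting $\sigma=e+q/k-\eta$ gives

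$$I_1=-P^2-k\|q\|^2-ke^\top\xi-q^\top(\xi+kLe)+\eta^\top(k\xi+k^2q+k^2Le).$$

We have $k\|Le\|\le CP$. As $\mathcal G_0$ is connected and $\bar\xi=0$, the vector $\xi$ is orthogonal to $\ker L$, so also $k|e^\top\xi|\le CP$. By Young's inequality,

$$\begin{aligned}
I_1&\le-P^2-k\|q\|^2+C(1+P+\|q\|)(1+\|q\|+k^2\|\eta\|)\\
&\le-k\|q\|^2+C(1+\|q\|^2+k^4\|\eta\|^2).
\end{aligned}$$

Next, $\|\dot V\|\le C(1+\|v\|)\le C(1+\|\bar x\|+\|e\|)$ and $\|e\|\le\|\sigma\|+\|q\|+\|\eta\|$. Hence

$$I_2\le-\tfrac12\|\bar x\|^2+C(1+\|\sigma\|^2+\|q\|^2+\|\eta\|^2).$$

Adding these estimates gives $C_1\ge1$ such that, for $k\ge2C_1$,

$$\dot W\le-\tfrac12E+C_1(1+k^4\|\eta\|^2),\qquad E:=k\|\sigma\|^2+k\|q\|^2+\|\bar x\|^2. \tag{8}$$

*Step 2: admissibility.* By (1) and (6), $B_i\dot\eta_i=-\theta_i\beta_i\eta_i+\Delta_i$, where

$$\Delta_i=-f_i-g_i-B_i\big(h_i-k^2(Lv)_i-\dot q_i/k\big).$$

The choice of $\beta_i$ ensures $\|\Delta_i\|\le A\sqrt{\beta_i}\,(1+\|v\|)$. Put $H=\sum_i\beta_i\|\eta_i\|^2\ge\|\eta\|^2$. Since $\|v\|\le C(1+\sqrt E+\sqrt H)$, Young's inequality gives

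$$\sum_i\eta_i^\top\Delta_i\le1+\tfrac14E+A_1H.$$

Let $\theta^*=A_1+C_1k^4+1$ and

$$\widetilde W=W+\tfrac12\sum_i\big(\eta_i^\top B_i\eta_i+(\theta_i-\theta^*)^2\big).$$

In its derivative the terms $\theta_i\beta_i\|\eta_i\|^2$ cancel. Using (8) and $\theta\tanh\theta\ge|\theta|-1$, we obtain

$$\dot{\widetilde W}\le A_2-\tfrac14E-H-k^{-4}\sum_i|\theta_i|. \tag{9}$$

The variables $(x,\sigma,\eta,\theta)$ are global coordinates on $X$, so the nonnegative function $\widetilde W$ has compact sublevel sets. As $\dot{\widetilde W}\le A_2$, every solution exists in $X$ for all $t\geq0$. By (9) and Lemma 2, $\dot{\widetilde W}\le-1$ outside a compact set $Q$. Every solution therefore meets $Q$, and afterwards remains in the compact set $\{\widetilde W\le\max_Q\widetilde W\}$.

*Step 3: an average bound independent of the dynamics.* Put $G=E+k^4\|\eta\|^2$. The adaptation law implies $k^4\|\eta\|^2\le N+k^4\sum_i\dot\theta_i$. Together with (8), this gives

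$$G\le C_2+\frac{d}{dt}\Big((2C_1+1)k^4\sum_i\theta_i-2W\Big),\qquad C_2=2C_1+(2C_1+1)N.$$

Once the solution has met $Q$, the expression in parentheses is uniformly bounded. From then on,

$$\int_t^{t'}G\le C_2(t'-t)+A_3\qquad(t'\ge t). \tag{10}$$

*Step 4: visits.* Take $T$ from Lemma 3 with $R=2\sqrt{C_2}$. It is independent of $k$ and of the dynamics. Choose $k_0\ge4C_2$ so large that

$$T\exp(\Lambda T)\sqrt{12C_2/k_0}<\varepsilon, \tag{11}$$

and let $k\ge k_0$. Fix a positive integer $j\ge A_3/(2C_2T)$. By (10), any interval of length $2jT$ after the solution meets $Q$ contains a window of length $2T$ on which $\int G\le4C_2T$.

The first half of this window contains a time $t_0$ with $G(t_0)\le4C_2$. At that time $\|q\|\le1$ and $\|\bar x\|\le R$, so Lemma 3 applies to the reference motion starting from $x(t_0)$. The true motion satisfies $\dot x=V(x)+e$ with $\|e\|^2\le3G/k$. By the Cauchy–Schwarz inequality,

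$$\int_{t_0}^{t_0+T}\|e\|\le T\sqrt{12C_2/k}.$$

By Grönwall's inequality and (11), the two motions differ by less than $\varepsilon$ on $[t_0,t_0+T]$. Each agent $i$ thus comes closer than $5\varepsilon\le r_i$ to each point of $\Pi$. This happens in every such interval of length $2jT$. ∎

**Remark 1.** If the model (1) is known and the agents also sense relative velocities, no internal variables are needed. Redefine $p=v+q/k$ and apply

$$u_i=f_i+g_i+B_i\big(h_i-k^2(Lv)_i-\dot q_i/k\big).$$

Then (7) holds and $\eta=0$. Inequality (8) and Lemma 2 give admissibility and (10) directly, and Step 4 is unchanged. Under (2), a memoryless decentralized feedback therefore suffices in this setting.

### D. Hybrid Control Strategy

When (2) fails, we supply one artificial hand. Give agent 1 a further variable $\varphi\in\mathbb R$ and a mode $\mathsf{md}\in\{+1,-1\}$, with $\dot\varphi=\omega\,\mathsf{md}$. The mode changes from $+1$ to $-1$ when $\varphi\ge\pi$, and from $-1$ to $+1$ when $\varphi\le0$. Add $\exp(\mathrm i\,\mathsf{md}\,\varphi)$ to the hands owned by agent 1, increase $M$ by one, and construct (4)–(6) with $\delta=1$.

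**Theorem 3.** *Under Assumption 1, for every $n\ge2$ and every $\Omega$, this local two-mode law is admissible and patrolling for all sufficiently large $k$.*

*Proof.* Switches are at least $\pi/\omega$ apart, and $\varphi$ eventually remains in $[0,\pi]$. Except possibly at $t=0$, switches occur at $\varphi\in\{0,\pi\}$, where they leave the new hand unchanged. For $t>0$ this hand therefore turns at the constant rate $\omega$. It has modulus one, so (3) holds without (2).

Condition (2) was used only to obtain (3). Lemma 3 still applies, uniformly in the phase of the new hand, since all hands turn at rate $\omega$ along the reference motion. The functions $b$ and $V$ now depend on time, but $b$ remains uniformly bounded, $V$ remains uniformly Lipschitz in $x$, and $\|\dot V\|\le C(1+\|v\|)$. The identities $q^\top V=0$, $LV=\omega LJx$ and $\bar\xi=0$ are unaffected. Steps 1–4 therefore apply, with bounds uniform in the phase. ∎

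Theorems 1–3 together solve Problem 1.

**Corollary 1.** *Under Assumptions 1–2, the least number of modes of an admissible patrolling law is one if (2) holds, and two otherwise. This number is the same for local and for centralized laws.*

**Remark 2.** Theorem 1 needs both the compact set and the quantification over all internal states. The unbounded timer $\dot w=\omega$ supplies the hand $\exp(\mathrm iw)$, and a harmonic oscillator started at amplitude one supplies a hand as well. Either could replace the two modes above.

## V. EXAMPLES

Let all agents have radius $r$ and sensing radius $d$, and take $\Omega=\mathcal S$. The *bandwidth* $\mathrm{bw}(\mathcal G_0)$ is the least $j$ for which the agents can be ordered so that neighbors are at most $j$ places apart.

**Corollary 2.** *Under Assumptions 1–2, for identical agents in $\mathbb R^3$ and $\Omega=\mathcal S$, an admissible switching-free patrolling law exists if and only if $\mathrm{bw}(\mathcal G_0)\ge d/(2r)$.*

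*Proof.* In a safe collinear configuration, agents $j$ places apart are at distance greater than $2rj$. Conversely, equal gaps slightly above $2r$ approach all these bounds simultaneously. An ordering is thus a line-up exactly when $2rj<d$ for every edge spanning $j$ places. Apply Corollary 1. ∎

If $d>2r(N-1)$, all $N!$ orderings are line-ups. In $\mathbb R^3$, Theorem 1 then forces at least $N!$ equilibria in the nondegenerate case. At the other extreme, if $2r<d\le4r$, switching is necessary in $\mathbb R^3$ only when $\mathcal G_0$ is a path.

The team simulated in [1] has $n=3$, $r=1$, $d=4$ and edges $\{1,2\},\{1,3\},\{3,4\},\{3,5\},\{1,5\}$. The triangle on agents $1,3,5$ forces bandwidth at least two, and the order $2,1,5,3,4$ attains it. This team therefore needs neither switching nor communication. It lies exactly on the threshold: with the same graph and any $d>4$, switching becomes necessary on $\mathcal S$.

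## VI. CONCLUSIONS AND FUTURE WORKS

For the model of [1] and the class of admissible laws, mode switching can be eliminated exactly when the dimension is even or the team cannot line up. Whenever a centralized switching-free law can guarantee two separated visits, a communication-free one can execute every service plan. Otherwise two modes are necessary, and only one agent needs them.

Our construction sweeps a neighborhood of every point and uses frequencies that grow exponentially with the number of links. It remains open whether switching-free laws can match the completion times of [1], and how the criterion changes with obstacles or with tasks that forbid unplanned visits.
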